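\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\xx}{{\bf x}}
\newcommand{\yy}{{\bf y}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\Large \sc Admissible intensity functions for\\[.05in]
intensity-reweighted moment stationary\\[.1in] point processes}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
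{\footnotesize
\noindent
{\bf Abstract}\\
We ask which locally bounded intensity functions can be combined with a given
family of continuous, translation invariant $n$-point correlation functions.
The set of such intensity functions contains zero and is closed under
translation, thinning and vague limits. We prove that every set with these
properties occurs. If the set is uniformly bounded, it occurs for correlation
functions whose inhomogeneous $F$-, $G$-, $J$- and $K$-functions are those of a
Poisson process. Under a growth condition on the moments, we deduce for which
positive intensity functions every intensity-reweighted moment stationary point
process is a thinning of a stationary one, and for which every such process is a
Cox process.\\[0.1in]

\noindent
{\em Keywords \& Phrases:}
Cox process, generating functional, intensity-reweighted moment stationarity,
$J$-function, location dependent thinning, product density, realisability.

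\noindent
{\em Mathematics Subject Classification:} 60D05, 60G55, 62M30.
}
\end{quote}

\section{Introduction}

A model for a spatial point pattern has to describe both the trend and the
interaction between the points. Intensity reweighting is a way of keeping the two
apart. Baddeley {\em et al.\/} \cite{BMW00} divided the second order product
density by the intensities and required the result to be translation invariant.
Van Lieshout \cite{Lies11} imposed the same requirement at all orders, called the
resulting processes {\em intensity-reweighted moment stationary}, and defined a
$J$-function for them; see \cite{CL16} for marked patterns. The classes of examples in
\cite{Lies11} are Poisson processes, thinnings and log Gaussian Cox processes.
When its intensity function is bounded, each of these is a location dependent
thinning of a stationary process. One may wonder when this is true of the whole
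class and, more generally, which trends are compatible with a given interaction.

To make the question precise, fix translation invariant functions $g_n$ and call
$\lambda$ {\em admissible\/} if some point process has product densities
$\lambda(x_1)\cdots\lambda(x_n)\,g_n(x_1,\dots,x_n)$. Criteria for the
realisability of a single sequence of product densities go back to Lenard
\cite{Lena75}. Kuna {\em et al.\/} \cite{KLS07} note that the admissible constants
form an interval and, extending \cite{AS91}, show for products of pair
factors that sufficiently small intensity functions are admissible. The whole
admissible set has been studied for particular $g_n$. For determinantal processes it is
described by the Macchi--Soshnikov theorem \cite{Macc75,Sosh00} and is convex. For
Shearer's process it is the region in which the hard core partition function at
negative activity stays positive \cite{Hofe17,SS05}. At the other extreme, Mecke
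\cite{Meck68} proved that only Cox processes are thinnings with arbitrarily small
retention probability. To our knowledge, it has not been asked which sets can
occur.

We answer this question for locally bounded intensity functions and continuous
$g_n$. The admissible set contains zero and is closed under translation, thinning
and vague limits, and there are no other constraints (Theorem~\ref{t:main}).
A uniformly bounded set with these properties can even be realised by $g_n$ that
equal one up to any prescribed order and for which $J_{\rm inhom}\equiv 1$
(Theorem~\ref{t:hidden}).

The question about thinnings is then decided by a single number, the highest
level $\lambda^*$ that $\lambda$ sustains on arbitrarily large balls. Let
$\lambda$ be positive and consider the intensity-reweighted moment stationary
processes with this intensity function that satisfy a continuity and a moment
growth condition. All of them are thinnings of stationary processes if and only
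if $\lambda^*=\|\lambda\|_\infty<\infty$, and all of them are Cox processes if and only if
$\lambda^*=\infty$ (Theorem~\ref{t:thin}). Thus a log-linear trend on $\R^d$ forces
a Cox process, whereas every continuous non-constant periodic trend is carried by
a process that is neither a thinning of a stationary process nor a Cox process.

Section~\ref{S:prelim} contains notation and two standard lemmas. The necessary
conditions are derived in Section~\ref{S:adm} and shown to be sufficient in
Section~\ref{S:char}. Section~\ref{S:thin} gives the consequences for thinnings,
Cox processes and the $J$-function, and Section~\ref{S:theo} works out examples.
We end with some open questions.

\section{Preliminaries and notation}
\label{S:prelim}

We write $B(a,t)$ for the closed ball in $\R^d$ with centre $a$ and radius $t$, and
$|A|$ for the volume of $A$. For a function $h$ on $\R^d$, set $h(A)=\int_A h$,
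$\langle h,f\rangle=\int hf$, $\tau_a h=h(\cdot+a)$ and
$h^{\otimes n}(\xx)=h(x_1)\cdots h(x_n)$. Let $\cB$ be the space of bounded measurable
functions with bounded support. Let $\cL$ be the set of non-negative, locally bounded
measurable functions, identified when equal almost everywhere. We regard
$\lambda\in\cL$ as the measure $\lambda(x)\,dx$, write $\supp\lambda$ for the
support of this measure, and equip $\cL$ with the vague topology, which is
metrisable. The sets $\cL_R=\{\mu\in\cL:\mu\le R\,1_{B(0,R)}\}$, $R\in\N$, are compact.

\begin{defn}
A {\em correlation structure\/} is a sequence $g=(g_n)_{n\ge0}$ of non-negative,
symmetric, locally integrable and translation invariant functions on $(\R^d)^n$
with $g_0=g_1\equiv1$. The set $\cA(g)$ of {\em admissible\/} intensity functions
consists of those $\lambda\in\cL$ for which some point process has product
densities $\lambda^{\otimes n}g_n$, $n\in\N$.
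\end{defn}

The $g_n$ and the $n$-point correlation functions $\xi_n$ determine each other. If
$\bar\lambda=\inf\lambda>0$, a process as in the definition is therefore
intensity-reweighted moment stationary in the sense of \cite{Lies11}. We use the
term whenever $\lambda$ is positive. Two conditions will appear.
\begin{itemize}
\item[(A1)] Each $g_n$ is locally bounded and continuous almost everywhere.
\item[(A2)] For all $t$,
$\limsup_{n\to\infty}\big(\frac1{n!}\int_{B(0,t)^n}g_n\big)^{1/n}<\infty$.
\end{itemize}
Condition (A2) is a weak form of the convergence assumption in
\cite[Thm.~1]{Lies11}, imposed for all $t$. Under (A2) the counts in bounded sets
have exponential moments, so the product densities determine the distribution.

Next, consider a power series in $h\in\cB$ with symmetric kernels $\varphi_n$, and
its derivatives,
\[
\Phi(h)=\sum_{n=0}^\infty\frac1{n!}\int\varphi_n\,h^{\otimes n},\qquad
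D^n\Phi(h;\xx)=\sum_{k=0}^\infty\frac1{k!}\int\varphi_{n+k}(\xx,\yy)\,h^{\otimes k}(\yy)\,d\yy .
\]
Let $\Phi^\sharp$ be the series with kernels $|\varphi_n|$ and put
\[
\|\Phi\|_N=\sum_{n=0}^N\frac1{n!}\,\sup_{\xx\in B(0,N)^n}
D^n\Phi^\sharp\big(N1_{B(0,N)};\xx\big),\qquad N\in\N .
\]
These seminorms increase with $N$. By Leibniz' rule they are submultiplicative, so
$\|e^\Phi\|_N\le\exp\|\Phi\|_N$. The series for which all kernels are continuous and all
seminorms are finite form a Fr\'echet space. Its elements will be called
{\em entire}. For entire $\Phi$, the series defining $D^n\Phi(h;\cdot)$ converges
locally uniformly and its sum is continuous.

We identify a correlation structure $g$ with the series $\Gamma$ that has kernels
$g_n$. Entire structures satisfy (A1) and (A2). The Poisson structure is
$\Gamma(h)=e^{h(\R^d)}$. A structure is {\em finitely dependent\/} if
$\Gamma(h_1+h_2)=\Gamma(h_1)\Gamma(h_2)$ whenever the supports of $h_1$ and $h_2$
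are more than some fixed distance apart. For entire $\Gamma$ and a level $c>0$, define
\[
1-F_c(t)=\Gamma(-c1_{B(0,t)}),\quad 1-G_c(t)=D\Gamma(-c1_{B(0,t)};0),\quad
J_c(t)=\frac{1-G_c(t)}{1-F_c(t)},
\]
the last when $F_c(t)\ne1$. At $c=\bar\lambda$ these are the inhomogeneous empty space,
nearest neighbour distance distribution and $J$-functions of \cite[Thm.~1]{Lies11}.
The series that defines $J_{\rm inhom}$ there is the Taylor series of
$c\mapsto J_c(t)$ about zero, evaluated at $\bar\lambda$.

The following facts are standard, cf.\ \cite{Zess83} and \cite{Lena75,Macc75}.

\begin{lem}
\label{l:limit}
Let $X_k$ be point processes whose factorial moment measures of each order converge
vaguely to an absolutely continuous, locally finite limit. Then the limits are the
factorial moment measures of a simple point process.
\end{lem}

\begin{proof}
All moments of the counts in a bounded set are bounded in $k$. Hence a subsequence
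converges in distribution. For continuous $f$ with compact support, the sums of $f$
over $n$-tuples of distinct points, counted with multiplicity, are continuous
functions of the configuration and are uniformly integrable. Their expectations
therefore converge. The limit process is simple because its second factorial moment
measure does not charge the diagonal.
\end{proof}

\begin{lem}
\label{l:pos}
Let $\Gamma$ be an entire correlation structure.
\begin{itemize}
\item[(a)] If $\lambda\in\cL$ and $D^n\Gamma(-\lambda1_{B(0,r)};\cdot)\ge0$ for all
$n\ge0$ and $r>0$, then $\lambda\in\cA(\Gamma)$.
\item[(b)] If $\mu\in\cA(\Gamma)\cap\cB$, then $D^n\Gamma(-\mu;\xx)\ge0$ for all $n\ge 0$ and
$\xx\in(\supp\mu)^n$.
\end{itemize}
\end{lem}

\begin{proof}
For $\mu\in\cL\cap\cB$ put $j_n=\mu^{\otimes n}D^n\Gamma(-\mu;\cdot)$. By absolute
convergence, for all bounded measurable $v$,
\[
\sum_{n=0}^\infty\frac1{n!}\int j_n\,v^{\otimes n}=\Gamma(\mu(v-1)).
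\]
If the $j_n$ are non-negative, taking $v=1$ shows that they are the Janossy
densities of a finite point process. Expanding its generating functional about
$v=1$ gives the product densities $\mu^{\otimes n}g_n$. For $\mu=\lambda1_{B(0,r)}$
these processes are consistent in $r$, which proves (a). Conversely, a process
with product densities $\mu^{\otimes n}g_n$ has the right hand side as its generating
functional. So the $j_n$ are its Janossy densities, and (b) follows by continuity.
\end{proof}

\section{Admissible intensity functions}
\label{S:adm}

\begin{defn}
A set $\cS\subseteq\cL$ is {\em hereditary\/} if $\nu\in\cS$ whenever
$0\le\nu\le\lambda\in\cS$. It is a {\em trend class\/} if it is non-empty,
hereditary, translation invariant and closed in $\cL$. It is {\em bounded\/} if
$\sup_{\lambda\in\cS}\|\lambda\|_\infty<\infty$.
\end{defn}

\begin{prop}
\label{p:nec}
For any correlation structure $g$, the set $\cA(g)$ contains zero, is hereditary
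and translation invariant, and contains the limits of its uniformly bounded
convergent sequences. Under (A1) it is a trend class.
\end{prop}

\begin{proof}
Thinning with retention probability $\nu/\lambda$ turns the product densities
$\lambda^{\otimes n}g_n$ into $\nu^{\otimes n}g_n$, and a shift turns them into
$(\tau_a\lambda)^{\otimes n}g_n$. Let $\lambda_k\in\cA(g)$ converge to $\lambda\in\cL$.
Then $\lambda_k^{\otimes n}\to\lambda^{\otimes n}$ vaguely. By Lemma~\ref{l:limit} it
suffices to show that $\int fg_n\lambda_k^{\otimes n}\to\int fg_n\lambda^{\otimes n}$
for continuous $f$ with compact support. If the $\lambda_k$ are uniformly bounded,
this follows by approximating $fg_n$ in $L^1$ by continuous functions. Under (A1)
it follows from the portmanteau theorem, as the limit measure is absolutely
continuous.
\end{proof}

Membership of a trend class can be tested on grids. Let $\cQ_k$ be the partition of
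$[-k,k)^d$ into half-open cubes of side $2^{-k}$.

\begin{lem}
\label{l:grid}
Let $\cS\subseteq\cL$ be non-empty and hereditary. Then $\mu\in\cL$ lies in the closure
of $\cS$ if and only if for every $k$ there is a $\nu\in\cS$ with
$\nu(Q)\ge(1-1/k)\,\mu(Q)$ for all $Q\in\cQ_k$.
\end{lem}

\begin{proof}
If $\nu_j\to\mu$, then $\nu_j(Q)\to\mu(Q)$ for each cube, which gives necessity.
Conversely, scale $\nu$ down on each $Q\in\cQ_k$ until equality holds, and set it
to zero outside $[-k,k)^d$. The resulting functions belong to $\cS$. They converge to
$\mu$ as $k\to\infty$ by the uniform continuity of test functions.
\end{proof}

In particular, the closure of a hereditary set is hereditary. The smallest trend
class containing $\lambda$ is therefore
\[
\cS_\lambda=\mbox{closure of }\{\nu\in\cL:\nu\le\tau_a\lambda\mbox{ for some }a\in\R^d\},
\]
and it is bounded if $\lambda$ is. Moreover, if $\cS$ is a trend class and
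$\mu_0\notin\cS$, there are a non-empty finite family $I$ of cubes and numbers $b_Q$
such that
\begin{equation}
\label{e:sep}
\begin{array}{l}
0<b_Q<\mu_0(Q)\mbox{ for all }Q\in I,\\[2pt]
\mbox{each }\nu\in\cS\mbox{ satisfies }\nu(Q)\le b_Q\mbox{ for at least one }Q\in I .
\end{array}
\end{equation}
Indeed, take a $k$ for which the condition of Lemma~\ref{l:grid} fails, let $I$
consist of the $Q\in\cQ_k$ with $\mu_0(Q)>0$, and put $b_Q=(1-1/k)\,\mu_0(Q)$.

\section{Characterisation}
\label{S:char}

For a trend class $\cS$, let $\cC(\cS)$ be the set of entire correlation structures
$\Gamma$ with $\cS\subseteq\cA(\Gamma)$.

\begin{thm}
\label{t:main}
A set $\cS\subseteq\cL$ equals $\cA(g)$ for some correlation structure $g$ satisfying
(A1) if and only if it is a trend class. In that case the structures with
$\cA(\Gamma)=\cS$ form a dense $G_\delta$ subset of the non-empty, completely metrisable
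space $\cC(\cS)$.
\end{thm}

Consequently, the admissibility of $\lambda$ implies that of $\mu$, for all structures
satisfying (A1), precisely when $\mu\in\cS_\lambda$. A typical entire structure that
admits $\lambda$ admits nothing outside $\cS_\lambda$.

For $m\ge2$, call an entire structure {\em $m$-Poissonian\/} if $g_n\equiv1$ for $n\le m$ and
\[
F_c(t)=G_c(t)=1-e^{-c|B(0,t)|}\qquad\mbox{for all }c,t>0 .
\]
Any process with such a structure and $\bar\lambda>0$ has $J_{\rm inhom}\equiv1$ and
$K_{\rm inhom}(t)=|B(0,t)|$. Write $\cC_m(\cS)$ for the set of $m$-Poissonian members of
$\cC(\cS)$.

\begin{thm}
\label{t:hidden}
A bounded set $\cS\subseteq\cL$ equals $\cA(g)$ for some correlation structure $g$ if and
only if it is a trend class. In that case, for each $m\ge2$, the structures in
$\cC_m(\cS)$ with $\cA(\Gamma)=\cS$ form a dense $G_\delta$ subset of the non-empty,
completely metrisable space $\cC_m(\cS)$.
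\end{thm}

The idea of perturbing a Poisson process without changing the distribution of counts in
simple sets goes back to Sz\'asz \cite{Szas70} and Moran \cite{Mora76}, and
Bedford and Van den Berg \cite{BB97} applied it to the $J$-function on the line. The
point of Theorem~\ref{t:hidden} is that the admissible set can be prescribed at the
same time.

Both theorems rest on the next proposition. It provides structures that admit
$\cS$ and stay bounded in a given seminorm, but violate Lemma~\ref{l:pos}(b) by an
arbitrarily large amount near a given function outside $\cS$.

\begin{prop}
\label{p:key}
Let $\cS$ be a trend class and $\mu_0\in\cL_R\setminus\cS$. Let $\cC=\cC(\cS)$ or, if
$\cS$ is bounded, $\cC=\cC_m(\cS)$. Then $\mu_0$ has a compact neighbourhood $\cK$ in
$\cL_R$ with the following property. For each integer $N\ge R$ there are $n\in\N$ and
finitely dependent structures $\Gamma_H\in\cC$, indexed by a sequence $H\to\infty$, such
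that $\sup_H\|\Gamma_H\|_N<\infty$ and
\begin{equation}
\label{e:key}
\sup_{\mu\in\cK}\ \min_{\xx\in(\supp\mu)^n}D^n\Gamma_H(-\mu;\xx)\longrightarrow-\infty .
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorems~\ref{t:main} and \ref{t:hidden}]
Necessity is Proposition~\ref{p:nec}. Let $\cS$ be a trend class and $\cC$ as in
Proposition~\ref{p:key}. The set $\cC$ contains the Poisson structure. It is convex,
because mixing two point processes averages their product densities and the
conditions for being $m$-Poissonian are affine. Convergence of entire series implies
locally uniform convergence of the kernels, so $\cC$ is closed by Lemma~\ref{l:limit}.
Hence $\cC$ is completely metrisable.

For $\cK$ as in Proposition~\ref{p:key}, put
\[
O_\cK=\{\Gamma\in\cC:\cA(\Gamma)\cap\cK=\emptyset\}.
\]
This set is open in $\cC$. Indeed, let $\Gamma_k\to\Gamma$ and
$\mu_k\in\cA(\Gamma_k)\cap\cK$. Along a subsequence $\mu_k\to\mu\in\cK$. The
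corresponding factorial moment measures converge, so $\mu\in\cA(\Gamma)$ by
Lemma~\ref{l:limit}.

The set $O_\cK$ is also dense. Let $\Gamma\in\cC$, $N\ge R$ and $\eta>0$. Choose
$\theta\in(0,1)$ so small that $\Gamma'=(1-\theta)\Gamma+\theta\Gamma_H$ satisfies
$\|\Gamma'-\Gamma\|_N<\eta$ for all $H$. Since $D^n\Gamma(-\mu;\xx)$ is bounded for
$\mu\in\cL_R$ and $\xx\in B(0,R)^n$, it follows from (\ref{e:key}) and
Lemma~\ref{l:pos}(b) that $\Gamma'\in O_\cK$ for large $H$. Note that this also shows
$\cK\cap\cS=\emptyset$.

Each $\cL_R\setminus\cS$ is a separable metrisable space, so it is covered by countably many
of the neighbourhoods $\cK$. By Baire's theorem, the intersection $O$ of the
corresponding sets $O_\cK$, over all $R$, is a dense $G_\delta$ subset of $\cC$. It contains every
$\Gamma\in\cC$ with $\cA(\Gamma)=\cS$. Conversely, let $\Gamma\in O$ and
$\mu\in\cA(\Gamma)$. Then $\min(\mu,R)\,1_{B(0,R)}$ is admissible and lies in $\cL_R$,
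hence in $\cS$. Letting $R\to\infty$ gives $\mu\in\cS$.
\end{proof}

It remains to prove Proposition~\ref{p:key}. In both cases we turn (\ref{e:sep}) into a
functional $\Psi$ that is non-negative at $-\nu$ for $\nu\in\cS$ and negative at
$-\mu_0$. To obtain a translation invariant structure we must integrate over all
shifts, and this could wash out the negative value. We therefore multiply $\Psi$ by a
factor whose high order derivatives are sharply peaked. Evaluating a derivative at the
peak singles out the shifts close to zero. Constants in $O$-terms below may depend on
everything except $H$, the shift, and the points and bounded functions at which
derivatives are evaluated.

\subsection{The general case}
\label{S:cluster}

Take $I$ and $b_Q$ from (\ref{e:sep}) and choose $T$ so large that
\begin{equation}
\label{e:psi}
\Psi(h)=\sum_{Q\in I}e^{T(b_Q+h(Q))}-1
\end{equation}
satisfies $\Psi(-\mu_0)<-1/2$. By (\ref{e:sep}), $\Psi(-\nu)\ge0$ for all $\nu\in\cS$. The
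map $(a,\mu)\mapsto\mu(Q+a)$ is continuous on $\R^d\times\cL_R$. So there are $\delta>0$
and a compact neighbourhood $\cK$ of $\mu_0$ such that
\begin{equation}
\label{e:neg}
\Psi(-\tau_a\mu)\le-1/2\qquad\mbox{for }|a|\le\delta,\ \mu\in\cK .
\end{equation}

For non-negative $s\in\cB$, let $E_s(h)=\int(e^{\langle\tau_ah,s\rangle}-1)\,da$. Its
kernels $\int\prod_is(x_i-a)\,da$, $n\ge1$, are non-negative, translation invariant and, by
continuity of translation in $L^1$, continuous. For $0\le h\le N1_{B(0,N)}$ and $n\ge1$,
\begin{equation}
\label{e:Es}
E_s(h)\le N|B(0,N)|\,\|s\|_1e^{N\|s\|_1},\qquad
D^nE_s(h;\xx)\le\|s\|_\infty^{n-1}\|s\|_1e^{N\|s\|_1}.
\end{equation}
Thus $E_s$ is entire. For non-negative $f\in\cB$, so is
\[
W_f(h)=\int\Big[e^{\langle\tau_ah,f\rangle}\Psi(\tau_ah)-\Psi(0)\Big]da
=\sum_{Q\in I}e^{Tb_Q}E_{f+T1_Q}(h)-E_f(h).
\]
For $n\ge1$, the derivative $D^nW_f(h;\xx)$ equals
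\begin{equation}
\label{e:DW}
\int e^{\langle\tau_ah,f\rangle}\Big[\sum_{Q\in I}e^{T(b_Q+h(Q+a))}
\prod_{i=1}^n(f+T1_Q)(x_i-a)-\prod_{i=1}^nf(x_i-a)\Big]da .
\end{equation}
If $h=-\nu$ with $\nu\in\cS\cap\cB$, the term in brackets is at least
$\Psi(-\tau_a\nu)\prod_if(x_i-a)\ge0$. The first order kernel of $W_f$ is the constant
\[
w_f=\sum_{Q\in I}e^{Tb_Q}(\|f\|_1+T|Q|)-\|f\|_1>0 .
\]
For $0<\epsilon\le1/w_f$, define
\begin{equation}
\label{e:cluster}
\Gamma(h)=\exp\big[(1-\epsilon w_f)\,h(\R^d)+\epsilon W_f(h)\big].
\end{equation}
This series is entire and translation invariant, with $g_0=g_1\equiv1$. It is finitely
dependent because the exponent is additive over functions with distant supports. We have
\begin{equation}
\label{e:faa}
D^n\Gamma(h;\xx)=\Gamma(h)\sum_\pi\prod_{A\in\pi}D^{\#A}(\log\Gamma)(h;\xx_A),
\end{equation}
where $\pi$ ranges over the partitions of $\{1,\dots,n\}$. Hence all derivatives of
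$\Gamma$ at $-\nu$ are non-negative for $\nu\in\cS\cap\cB$. The choice $\nu=0$ gives
$g_n\ge0$, and Lemma~\ref{l:pos}(a) gives $\Gamma\in\cC(\cS)$.

For $\lambda\in\cS$, the corresponding point process is a Poisson cluster process. Besides
single points, it has parents with intensity $\epsilon\Psi(0)$. The cluster of a parent at
$a$ has generating functional $v\mapsto e^{\langle h,f\rangle}\Psi(h)/\Psi(0)$, where
$h=\tau_a(\lambda(v-1))$.

Now fix $z\in\supp\mu_0$ and shrink $\cK$ so that $\mu(B(z,\delta/2))>0$ for all
$\mu\in\cK$. Given $N\ge R$, let $\Gamma_H$ be (\ref{e:cluster}) with
\[
f=H1_{B(z,r)},\qquad|B(z,r)|=1/H,\qquad\epsilon=H^{1/2-N}.
\]
As $w_f$ does not depend on $H$, we have $\epsilon\le1/w_f$ and $r\le\delta/2$ for large
$H$. By (\ref{e:Es}), $\|\epsilon W_f\|_N=O(H^{-1/2})$. Therefore $\|\log\Gamma_H\|_N$ and
$\|\Gamma_H\|_N$ are bounded.

Let $n=N+1$. For $\mu\in\cK$ choose $x\in\supp\mu\cap B(z,\delta/2)$ and put
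$\xx=(x,\dots,x)$. At $h=-\mu$ the term in brackets in (\ref{e:DW}) is
\[
\Psi(-\tau_a\mu)\,f(x-a)^n+\sum_{Q\in I}e^{T(b_Q-\mu(Q+a))}\big[(f+T1_Q)^n-f^n\big](x-a).
\]
The sum over $Q$ has integral $O(H^{n-2})$, because $\int f^j=H^{j-1}$ for $j\ge1$.
If $f(x-a)>0$, then $|a|\le\delta$ and (\ref{e:neg}) applies. Also
$0\le\langle\tau_a\mu,f\rangle\le R$. Hence
\[
\epsilon\,D^nW_f(-\mu;\xx)\le-\tfrac12e^{-R}H^{1/2}+O(H^{-1/2}).
\]
The other terms of the sum in (\ref{e:faa}) involve derivatives of order at most $N$
and are bounded, while $\Gamma_H(-\mu)\ge\exp(-\|\log\Gamma_H\|_N)$. This proves
(\ref{e:key}) for $\cC=\cC(\cS)$. \hfill$\square$

\subsection{The Poissonian case}

Choose $M>R$ such that $\nu\le M$ for all $\nu\in\cS$. Replace (\ref{e:psi}) by the polynomial
\[
\Psi(h)=\sum_{Q\in I}\left(\frac{M|Q|+h(Q)}{M|Q|-b_Q}\right)^{T}-1,\qquad T\in\N .
\]
By (\ref{e:sep}), $D^i\Psi(-\nu;\cdot)\ge0$ for all $i\ge0$ and $\nu\in\cS$. At $h=-\mu_0$
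each ratio lies in $(0,1)$. For large $T$ we can therefore again find $\delta$ and $\cK$
that satisfy (\ref{e:neg}).

Since $\supp\mu_0$ has positive volume, the functions $1,x_1,\dots,x_d,|x|^2$ are linearly
independent on it. So it contains points $z_1,\dots,z_{d+2}$ for which the matrix with
rows $(1,z_j,|z_j|^2)$ is non-singular. This remains true if the points are moved slightly,
whereas the matrix is singular for points on a common sphere. Hence there is a closed cube
$U$, centred at the origin and of diameter at most $\delta$, such that the cubes
$U_j=z_j+U$ are disjoint and no sphere meets all of them. Shrink $\cK$ so that
$\mu(z_j+\frac12U)>0$ for all $j$ and all $\mu\in\cK$.

\paragraph{A polynomial that vanishes on balls}
For $H=l^d$, $l\in\N$, partition each $U_j$ into $H$ equal subcubes. Let $\chi_j(x,y)$ be
the indicator that $x$ and $y$ lie in the same subcube of $U_j$, and put
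\[
P_j(h)=\int_{U_j}\int_{U_j}\big(H\chi_j(x,y)-1\big)\,h(x)\,h(y)\,dx\,dy .
\]
If $h$ is constant on $U_j$, then $P_j(h)=0$ and $DP_j(h;\cdot)=0$. For
$|h|\le\max(M,N)$, both $P_j^\sharp$ and $DP_j^\sharp$ are $O(1)$, and
$D^2P_j=2H\chi_j+O(1)$. Given $N\ge R$, choose $k$ so that $q=k(d+2)$ and $n=2q$ satisfy
$n>\max(N,m)$. Set
\[
\Phi=H^{1/2-q}\,\Psi\prod_{j=1}^{d+2}P_j^{\,k}.
\]
For $\yy\in(\R^d)^n$, let $\sigma(\yy)$ be the number of ways to allot the entries of $\yy$
in pairs to the $q$ quadratic factors, such that each pair allotted to a factor $P_j$ lies in a
single subcube of $U_j$. In Leibniz' rule, a term is $O(H^{-1/2})$ unless all $q$ quadratic
factors are differentiated twice. Thus, for $|h|\le\max(M,N)$,
\begin{equation}
\label{e:DPhi}
D^i\Phi(h;\xx)=2^qH^{1/2}\sum_{\#A=n}\sigma(\xx_A)\,D^{i-n}\Psi(h;\xx_{A^c})+O(H^{-1/2}),
\end{equation}
where $A$ ranges over subsets of $\{1,\dots,i\}$. The error is uniform in $i$ because $\Phi$
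has degree $n+T$. In the same way,
\begin{equation}
\label{e:low}
D^i\Phi^\sharp(h;\xx)=O(H^{-1/2})\qquad\mbox{for }i<n .
\end{equation}

Let $V$ be a ball containing all $Q\in I$ and all $U_j$, and put
$\Theta(h)=e^{h(V)}+\Phi(h)$. For $\nu\in\cS$, the derivative $D^i\Theta(-\nu;\cdot)$ vanishes
outside $V^i$. By (\ref{e:DPhi}) it is at least $e^{-M|V|}-O(H^{-1/2})$ on $V^i$. So for
large $H$ all derivatives of $\Theta$ at $-\nu$ are non-negative.

\paragraph{The structure}
Let $Y$ be a stationary Mat\'ern type~I process with intensity $\gamma>0$ and hard core
distance larger than $2N+{\rm diam}\,V$. The balls $V+a$, $a\in Y$, are disjoint. Define
\begin{align*}
\Gamma_H(h)&=\EE\Big[e^{h((Y+V)^c)}\prod_{a\in Y}\Theta(\tau_ah)\Big]\\
&=e^{h(\R^d)}\,\EE\Big[\prod_{a\in Y}\big(1+e^{-h(V+a)}\Phi(\tau_ah)\big)\Big].
\end{align*}
Only a bounded number of factors depend on the values of $h$ in a given ball, so all
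seminorms of $\Gamma_H$ are finite. Its kernels are expectations of locally uniformly
bounded functions that are almost surely continuous at any given point, so they are
continuous. The process $Y$ is stationary and has a finite range of dependence. Therefore $\Gamma_H$ is
translation invariant and finitely dependent. By the first expression and Leibniz' rule, all
derivatives of $\Gamma_H$ at $-\nu$ are non-negative for $\nu\in\cS\cap\cB$.

The polynomial $\Phi$ has no terms of degree below $n$, so the second expression shows that
$g_i\equiv1$ for $i<n$. Let $h=-c1_{B(0,t)}$. For every $a$, the boundary of $B(-a,t)$ misses
some $U_j$, and $\tau_ah$ is constant on that cube. Hence $\Phi$ and $D\Phi$ vanish at
$\tau_ah$, and
\[
\Gamma_H(h)=D\Gamma_H(h;0)=e^{-c|B(0,t)|}.
\]
Together with Lemma~\ref{l:pos}(a), this gives $\Gamma_H\in\cC_m(\cS)$.

\paragraph{The negative derivative}
At most one of the balls $V+a$, $a\in Y$, meets $B(0,N)$. For $h$ supported in $B(0,N)$,
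Campbell's formula therefore gives
\[
\Gamma_H(h)=e^{h(\R^d)}+\gamma\int e^{h((V+a)^c)}\,\Phi(\tau_ah)\,da ,
\]
and the corresponding identity holds for the kernels on $B(0,N)$. Only $a$ in a fixed
bounded set contribute. By (\ref{e:low}), $\|\Gamma_H\|_N$ is bounded. By (\ref{e:DPhi}), for
$\mu\in\cK$ and $\xx\in B(0,N)^n$,
\[
D^n\Gamma_H(-\mu;\xx)=\gamma\,2^qH^{1/2}\int e^{-\mu((V+a)^c)}\,\Psi(-\tau_a\mu)\,
\sigma(\xx-a)\,da+O(1).
\]
Choose $y_j\in\supp\mu\cap(z_j+\frac12U)$ and let $\xx$ consist of $2k$ copies of each $y_j$.
If $\sigma(\xx-a)>0$, each $U_j$ contains exactly $2k$ entries of $\xx-a$. The mean of the
entries of $\xx-a$ and that of the entries of $\xx$ then both lie in $\bar z+U$, where $\bar z$
is the mean of the $z_j$. So $|a|\le\delta$, and (\ref{e:neg}) applies. If $a\in\frac12U$, pairing
equal entries shows that $\sigma(\xx-a)\ge1$. Consequently,
\[
D^n\Gamma_H(-\mu;\xx)\le-\gamma\,2^{q-1}e^{-R|B(0,R)|}\,|\tfrac12U|\,H^{1/2}+O(1).
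\]
This proves (\ref{e:key}) for $\cC=\cC_m(\cS)$ and completes the proof of
Proposition~\ref{p:key}. \hfill$\square$

\section{Thinnings, Cox processes and the $J$-function}
\label{S:thin}

\begin{defn}
The {\em plateau levels\/} of $\lambda\in\cL$ are
\[
\lambda^*(t)=\sup\{c:c1_{B(0,t)}\in\cS_\lambda\},\qquad
\lambda^*=\inf_{t>0}\lambda^*(t)=\sup\{c:c\in\cS_\lambda\}.
\]
\end{defn}

The two expressions for $\lambda^*$ agree, and finite suprema are attained, because $\cS_\lambda$
is closed and hereditary. By Lemma~\ref{l:grid},
\[
\lambda^*=\lim_{k\to\infty}\ \sup_{a\in\R^d}\ \min_{Q\in\cQ_k}\frac{\lambda(Q+a)}{|Q|},
\]
so that $\bar\lambda\le\lambda^*\le\|\lambda\|_\infty$. If $\lambda$ is uniformly continuous, its
averages over small sets are uniformly close to its values, and
$\lambda^*(t)=\sup_a\min_{x\in B(a,t)}\lambda(x)$.

\begin{thm}
\label{t:thin}
Let $\lambda\in\cL$ be positive. Consider the intensity-reweighted moment stationary point
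processes with intensity function $\lambda$ that satisfy (A1) and (A2).
\begin{itemize}
\item[(a)] All of them are distributed as location dependent thinnings of stationary point
processes if and only if $\lambda^*=\|\lambda\|_\infty<\infty$.
\item[(b)] All of them are Cox processes if and only if $\lambda^*=\infty$. The driving measure is
then $\lambda$ times a stationary random measure.
\item[(c)] If $\lambda^*<\|\lambda\|_\infty$, one of them is a finitely dependent Poisson cluster
process that is neither a Cox process nor a thinning of a stationary process. If in addition
$\lambda$ is bounded, then for each $m\ge2$ there is also a finitely dependent $m$-Poissonian one
that is neither.
\end{itemize}
\end{thm}

By the last statement, the functions $F$, $G$, $J_{\rm inhom}$ and $K_{\rm inhom}$ cannot in general
tell whether a process is a thinning of a stationary one, even when they are known exactly.
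We shall use Mecke's theorem \cite{Meck68,Kall75}: a point process is a Cox process if and only
if, for each $p\in(0,1)$, it is distributed as the thinning of some point process with constant
retention probability $p$.

\begin{proof}
Let $X$ be one of the processes, with structure $g$. By Proposition~\ref{p:nec}, every finite
constant $c\le\lambda^*$ is admissible. Let $X_c$ have product densities $c^ng_n$. By (A2) its
distribution is unique, hence stationary.

If $c=\lambda^*=\|\lambda\|_\infty<\infty$, the thinning of $X_c$ with retention probability
$\lambda/c$ has the same product densities as $X$, and so the same distribution. If
$\lambda^*=\infty$, then $X_1$ is distributed as the $1/c$-thinning of $X_c$ for every $c>1$. By Mecke's
theorem it is a Cox process. Its driving measure $\Lambda$ is stationary, since its distribution is
determined by that of $X_1$, and the moment measures of $\Lambda$ have densities $g_n$. The Cox process
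driven by $\lambda\Lambda$ has the same product densities as $X$. This proves sufficiency in (a)
and (b).

For the converses we make two observations. First, suppose that $X$ is a thinning of a
stationary process. As $0<\lambda<\infty$, that process has a finite intensity
$c\ge\|\lambda\|_\infty$, and its product densities are $c^ng_n$. In particular, $X$ cannot be such a
thinning if $\lambda$ is unbounded. Secondly, suppose that $X$ is a Cox process driven by $\Lambda$.
Then for every $c$ the random measure $c\Lambda/\lambda$ has intensity $c$ and drives a Cox process
with product densities $c^ng_n$. So all constants are admissible.

Now let $\lambda^*<c<\infty$. For large $R$, the function $c1_{B(0,R)}$ lies in
$\cL_R\setminus\cS_\lambda$. Proposition~\ref{p:key} and Lemma~\ref{l:pos}(b) provide a finitely
dependent entire structure that admits $\lambda$ but no constant $c'\ge c$. It can be taken of the
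Poisson cluster form (\ref{e:cluster}) or, if $\lambda$ is bounded, $m$-Poissonian. By the second
observation, the corresponding process is not a Cox process. If $\lambda^*<\|\lambda\|_\infty$, we may
choose $c<\|\lambda\|_\infty$, and by the first observation the process is not a thinning of a
stationary one either. This proves necessity in (a) and (b), as well as (c).
\end{proof}

The plateau levels also determine how far the level $\bar\lambda$ in the definition of
$J_{\rm inhom}$ can be raised before the statistic may become negative.

\begin{prop}
\label{p:J}
Let $\lambda\in\cL$ and $c,t>0$. If $c\le\lambda^*(t)$, then $1-F_c(t)$ and $1-G_c(t)$ are non-negative for
every entire structure that admits $\lambda$. If $c>\lambda^*(t)$, there is a finitely dependent entire
structure that admits $\lambda$ and has $J_c(t)<0$.
\end{prop}

\begin{proof}
Put $\mu_0=c1_{B(0,t)}$. The first claim follows from Proposition~\ref{p:nec} and
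Lemma~\ref{l:pos}(b). For the second, use the construction of Section~\ref{S:cluster} with
$\cS=\cS_\lambda$ and $\epsilon=1/w_f$. By (\ref{e:DW}) with $y=-a$,
\[
w_f\,J_c(t)=DW_f(-\mu_0;0)=\int e^{-cf(B(y,t))}\big[f(y)\psi(y)+\psi_1(y)\big]dy,
\]
where $\psi(y)=\Psi(-c1_{B(y,t)})$ and $\psi_1(y)=D\Psi(-c1_{B(y,t)};y)$. These functions are bounded and
do not depend on $f$. Moreover, $\psi\le-1/2$ on $B(0,\delta)$, and $\psi_1$ vanishes outside some ball
$B(0,\rho)$. For $0<r<\min(\delta,\rho)$ take
\[
f=\frac{1_{B(0,r)}}{|B(0,r)|}+\kappa1_A,\qquad A=B(0,\rho+t)\setminus B(0,t+r).
\]
If $|y|\le r$, the ball $B(y,t)$ misses $A$. These $y$ contribute at most
$-e^{-c}/2+|B(0,r)|\,\|\psi_1\|_\infty$, and we fix $r$ so small that this is negative. If
$r<|y|\le\rho+t$, then $|B(y,t)\cap A|>0$, and by compactness this volume is at least some $\eta>0$ for
$y\in A$. So on $\{|y|>r\}$ the contribution of $\psi_1$ tends to zero as $\kappa\to\infty$ by dominated
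convergence, and that of $f\psi$ is $O(\kappa e^{-c\eta\kappa})$. Hence $J_c(t)<0$ for large $\kappa$.
\end{proof}

\section{Theoretical examples}
\label{S:theo}

\subsection{Monotone trends}

Let $\lambda(x)=f(\theta\cdot x)$ with $\theta\ne0$ and $f$ positive and non-decreasing. Shifting in the
direction of $\theta$ shows that $\lambda^*=\sup f$. Assume (A1) and (A2). If $f$ is bounded, every
intensity-reweighted moment stationary process with this trend is a thinning of a stationary one.
If $f$ is unbounded, every such process is a Cox process, so its counts have at least Poisson
variance. This applies to the intensity function $100\,e^{-y}$ used in the simulations of
\cite{Lies11}, once it is extended from the unit square to the plane.

\subsection{Periodic trends}

If $\lambda$ is positive, continuous and periodic with respect to a lattice of full rank, then
$\lambda^*=\bar\lambda$. By Theorem~\ref{t:main}, a typical entire structure that admits $\lambda$ admits no
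constant larger than $\bar\lambda$. This holds however small the region where $\lambda$ is near its minimum,
so the mean intensity may exceed that of every stationary process with the same correlation
functions by an arbitrarily large factor. By Proposition~\ref{p:J}, the level $\bar\lambda$ chosen in
\cite{Lies11} is the largest for which $J_c(t)$ is non-negative for all $t$ and all entire
structures admitting $\lambda$.

\subsection{Determinantal processes}

For bounded $\lambda$ with $\lambda^*<M=\|\lambda\|_\infty$, there are also inhibitory processes that are not
thinnings of stationary ones. Let $C_\alpha(x)=\exp(-|x|^2/\alpha^2)$ and $g_n=\det[C_\alpha(x_i-x_j)]$, cf.\
\cite{LMR15}. As $0\le g_n\le1$, this structure is entire. By the Macchi--Soshnikov theorem
\cite{Macc75,Sosh00}, $\lambda$ is admissible if and only if the operator with kernel
$\lambda(x)^{1/2}C_\alpha(x-y)\lambda(y)^{1/2}$ has norm at most one. For a constant $c$ the norm is
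$c\int C_\alpha$. In general, Schur's test with the function $\lambda^{1/2}$ bounds it by
$\sup C_\alpha*\lambda$.

Choose $\alpha_0$ with $M\int C_{\alpha_0}=1$. Then $\sup C_{\alpha_0}*\lambda<1$, for otherwise a sequence of
translates of $\lambda$ would converge to $M$ locally in $L^1$, and $\lambda^*$ would equal $M$. Since
$C_\alpha$ depends continuously on $\alpha$ in $L^1$, for $\alpha$ slightly larger than $\alpha_0$ the function
$\lambda$ is admissible but no constant $c\ge M$ is.

\subsection{A process that is only locally Cox}

Fix $t>0$ and let $\cS$ consist of those $\nu\in\cL$ that are at most one outside some ball of radius $t$.
This is a trend class: along any convergent sequence, the centres have a subsequence that converges or
tends to infinity. Take an entire structure with $\cA(g)=\cS$ and let $X$ be the stationary process with
product densities $g_n$. Since $c1_{B(a,t)}$ is admissible for all $c$, Mecke's theorem shows that the
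restriction of $X$ to any ball of radius $t$ is a Cox process. Nevertheless, $X$ is not the $p$-thinning of
any point process for any $p<1$, because the constant $1/p$ is not admissible.

\section{Summary and extensions}

We have shown that, for continuous correlation functions, the sets of admissible locally bounded
intensity functions are exactly the trend classes. Under (A1) and (A2), the plateau level decides
whether all intensity-reweighted moment stationary processes with a given trend are thinnings of
stationary processes, and whether all are Cox processes.

Some questions remain. The structures that exclude a given intensity function are explicit and finitely
dependent. Those that realise a trend class exactly come from Baire's theorem, and we have not shown that
they can be chosen ergodic, or isotropic when the class is rotation invariant. For structures that violate
(A1), our characterisation covers bounded admissible sets only. Finally, one may prescribe just the pair
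correlation function, as in \cite{BMW00}, and ask for the set of intensity functions that it admits. Our
constructions put the obstruction in correlation functions of high order, so they do not settle this
second order problem.

\end{document}
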